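# Online Power Optimization with Concave Rate Penalties: One Exact Scalar Can Beat a Noisy Gradient

Claude

*Autonomous unpublished manuscript*

***Abstract*—A wireless device that trades transmit power against a linear penalty on its rate shortfall can achieve regret $O(T^{1/2})$ from perfect or noisy gradients, and $O(T^{3/4})$ from loss values, on any fixed number $S$ of subcarriers. We show that the guarantees for noisy gradients and loss values do not extend to concave penalties on the shortfall, whatever the algorithm. Consider a smooth concave penalty with enough curvature at the origin, such as the logarithmic penalty on a shortfall measured in bits. Let $S$ be fixed, and let the bounds on the channel gains and gradient noise be sufficiently large constants. The minimax regret is then $T^{\gamma+o(1)}$, where $\gamma=1/2$ for perfect gradients, $\gamma=\max\{2/3,\,S/(S+2)\}$ for noisy gradients, and $\gamma=\max\{1/2,\,(S-1)/(S+1)\}$ for exact loss values. One exact scalar is therefore strictly more useful than a noisy gradient. For any strictly negative curvature at the origin, and sufficiently large gain and noise bounds, the last two exponents still tend to one as $S$ grows.**

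***Index Terms*—Power allocation, concave penalties, minimax regret, imperfect and scarce feedback**

## I. Introduction

An Internet of Things device must choose its transmit powers before it knows the channel, and it learns little about that channel afterwards. Marcastel, Belmega, Mertikopoulos and Fijalkow [1] model this task as online minimization of the consumed power plus a linear penalty for missing a target rate. Their analysis orders three kinds of feedback. Perfect gradients give cumulative regret $O(T^{1/2})$, unbiased gradient noise leaves this rate unchanged, and scalar feedback gives $O(T^{3/4})$.

Section II of [1] remarks that the results extend to concave penalties, such as logarithmic ones. If this refers to a concave utility of the rate, the loss remains convex. We study the other natural reading, in which the penalty is a concave function of the *shortfall*. It describes applications where the first missing bit hurts most.

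The loss is then nonconvex, but it is still highly structured: each round's loss is a known function of only $S$ channel gains. Lower bounds for generic nonconvex losses therefore do not apply. We determine how much this structure is worth.

### A. Summary of contributions and paper outline

Let $\phi$ be the penalty, with rates measured in nats, and let $\kappa=-\phi''(0)/\phi'(0)$. The table lists exponents of the cumulative regret for fixed $S$.

| Feedback | Linear penalty: bound in [1] | Smooth concave penalty with $\kappa>1$: minimax exponent |
|---|---|---|
| Perfect gradient (Section III) | $1/2$ | $1/2$ |
| Noisy gradient (Section IV) | $1/2$ | $\max\{2/3,\ S/(S+2)\}$ |
| Exact loss value (Section V) | $3/4$ | $\max\{1/2,\ (S-1)/(S+1)\}$ |

The upper bounds hold for every smooth concave penalty with positive slope. The lower bounds require sufficiently large constant bounds on the gains and noise, and they hold already for i.i.d. channels.

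Thus the order of noisy gradients and scalar feedback is reversed. From eight subcarriers on, no policy attains the $T^{3/4}$ guarantee with scalar feedback. For $0<\kappa\le1$ we prove lower bounds whose exponents tend to one with $S$, but we do not determine the exact exponents for noisy or scalar feedback.

These results concern information, not computation, and two of the upper bounds are obtained through minimax duality. All proofs are in the Appendix.

### B. Related works

For convex losses, the $T^{3/4}$ bound of [2] was improved to $\tilde O(\mathrm{poly}(S)\sqrt T)$ by Bubeck and Eldan [3]. Recent work gives $\tilde O(S^{3/2}\sqrt T)$ [4] and, for long horizons, a lower bound of order $S^{4/3}\sqrt T$ [5]. These results need convexity.

The best earlier scalar-feedback guarantee we know that covers our losses is the Lipschitz bandit exponent $(S+1)/(S+2)$ [6], [7]. Noisy values of a twice differentiable function give $(S+2)/(S+4)$ [8]. Our scalar exponent is smaller than both, although our losses have a kink. Work on nonconvex problems with gradient feedback often targets stationarity instead of global regret [9], [10]. Pedramfar *et al.* [11] show, for another class of losses, that sums of individually easy functions can encode general nonconvex problems.

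We use several established ideas:

- the Bayesian reduction of [12], [13], in a form close to [14];
- the exploration theorem of [3];
- chaining [15], the benefit of sparse nonnegative losses [16], and barycentric spanners [17];
- importance weighting with side observations [18];
- the $T^{2/3}$ mechanism of partial monitoring [19];
- nonstationary phase estimates [20].

The main new steps are to apply chaining to the observed shortfall, and to construct Shannon-rate channel laws whose mean loss has wells that exact observations do not reveal.

## II. Model and Problem Formulation

In round $t$, the device chooses $p(t)$ in
$$\mathcal P=\{p\in\mathbb R_+^S:\|p\|_1\le P_{\max}\}.$$
The effective gains $w(t)\in[0,W]^S$ form an arbitrary sequence fixed in advance. For positive $R_{\min}$ and $\lambda$, define
$$d_p(w)=R_{\min}-\sum_{s=1}^S\log(1+w_sp_s),\qquad L(w,p)=\|p\|_1+\lambda\psi(d_p(w)),$$
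where $\psi(y)=\phi(y^+)$. With $L_t=L(w(t),\cdot)$, the regret is
$$Reg(T)=\sum_{t=1}^TL_t(p(t))-\min_{p\in\mathcal P}\sum_{t=1}^TL_t(p).$$

Throughout, the penalty satisfies
$$\phi\in C^\infty([0,R_{\min}]),\qquad\phi(0)=0,\qquad\phi'>0,\qquad\phi''\le0.$$
The model of [1] is $\phi(y)=y$. The penalty $\log(1+\kappa y)$ has curvature parameter $\kappa$. In particular, the logarithmic penalty on a shortfall in bps/Hz has $\kappa=1/\log2>1$.

In outage, that is, when $d_p(w)>0$, the Hessian of the loss is $\lambda(\phi'\operatorname{diag}(a_s^2)+\phi''aa^\top)$, where $a_s=w_s/(1+w_sp_s)$. The loss is therefore convex if $-\phi''/\phi'\le1/S$ everywhere. In general it is only weakly convex. Indeed, $\psi(y)-\phi'(0)y^+$ has a Lipschitz derivative and $d_p(w)$ is smooth and convex in $p$, so for some constant $H$,
$$p\mapsto L(w,p)+H|p|^2\quad\text{is convex for all }w.\tag{1}$$

We consider the three feedback models of [1], with the convention $\psi'(0)=0$.

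1. *Perfect gradient:* the device observes $\nabla L_t(p(t))$.
2. *Noisy gradient:* it observes only a random vector with mean $\nabla L_t(p(t))$ and second moment at most $\tilde V$. The law for each round and allocation is fixed in advance.
3. *Scalar:* it observes only $L_t(p(t))$.

Let $\mathcal R_{\rm grad}(T)$, $\mathcal R_{\rm noisy}(T)$ and $\mathcal R_{\rm scal}(T)$ be the corresponding minimax expected regrets. Policies may randomize, and they know $T$, $\phi$ and the system parameters. The worst case is over channel sequences and, in the second model, noise laws.

All parameters are fixed as $T\to\infty$, and positive constants $c,C$ may depend on them. **Every lower bound below assumes**
$$W\ge W_0,\qquad\text{and, for noisy gradients,}\quad\tilde V\ge S^2M^2.\tag{2}$$
Here $M=2(1+\lambda\phi'(0)W)$, and $W_0$ depends only on $S,\phi,R_{\min},\lambda,P_{\max}$.

## III. First-Order Feedback

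In outage, an exact gradient identifies the channel. Outside outage it reveals nothing more, but no penalty is paid. This is enough to preserve the square-root rate.

**Theorem 1.** *We have $\mathcal R_{\rm grad}(T)=O(\sqrt{T\log T})$. If $\kappa S>1$ and (2) holds, all three minimax regrets are $\Omega(\sqrt T)$.*

The proof is in Appendices A and E.

## IV. Imperfect Gradient Feedback

To compare two local minima from noisy gradients, the device must estimate slopes along a path between them. Weak convexity limits the cost of doing so.

**Theorem 2.** *We have $\mathcal R_{\rm noisy}(T)\le T^{\max\{2/3,\,S/(S+2)\}+o(1)}$.*

Both terms in the exponent are necessary. The first comes from two minima separated by a barrier. The second comes from one small well hidden in an almost flat $S$-dimensional region.

**Theorem 3.** *If $\kappa>1$ and (2) holds, then $\mathcal R_{\rm noisy}(T)\ge T^{\max\{2/3,\,S/(S+2)\}-o(1)}$.*

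Theorem 2 is proved in Appendix C, and Theorem 3 in Appendices E–G.

## V. Zeroth-Order Feedback

An exact loss value reveals the positive part of the shortfall. The device can therefore split the penalty into dyadic scales and observe each part separately. The part at scale $h$ has size $O(h)$ and is nonzero on only $O(h^{1-S})$ cells of side $h$. Its total variance is of order $h^{3-S}$, which explains the transition at three subcarriers.

**Theorem 4.** *We have $\mathcal R_{\rm scal}(T)\le T^{\max\{1/2,\,(S-1)/(S+1)\}+o(1)}$.*

For the lower bound, we use one coordinate to mask small shortfalls and hide a well in the others. Grouping subcarriers into blocks amplifies the curvature of the penalty, so the construction applies to every $\kappa>0$.

**Theorem 5.** *Let $k$ be an integer with $k\kappa>1$, and suppose that $m=\lfloor S/k\rfloor\ge2$. Under (2), both $\mathcal R_{\rm scal}(T)$ and $\mathcal R_{\rm noisy}(T)$ are at least $T^{(m-1)/(m+1)-o(1)}$.*

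These theorems are proved in Appendices D and H. Taking $k=1$ and combining Theorems 1–5 gives the following.

**Corollary 1.** *If $\kappa>1$ and (2) holds, then*
$$\mathcal R_{\rm scal}(T)=T^{\max\{1/2,\,(S-1)/(S+1)\}+o(1)}.$$
*For every $S$, this is polynomially smaller than $\mathcal R_{\rm noisy}(T)$.*

With four subcarriers, as in the experiments of [1], the exponents for perfect gradients, scalar values and noisy gradients are $1/2$, $3/5$ and $2/3$.

**Corollary 2.** *Suppose that $\phi''(0)<0$, and let $\gamma<1$. For all sufficiently large $S$, under (2), no policy guarantees expected regret $O(T^\gamma)$ from scalar values or from noisy gradients. For $\gamma=3/4$, it suffices that $S\ge8(\lfloor1/\kappa\rfloor+1)$.*

## VI. Conclusions

The shape of the rate penalty decides which feedback is useful. For sufficiently curved penalties, under (2), we determined the minimax exponent in all three models of [1]. Only perfect gradients keep an exponent independent of the number of subcarriers, and an exact scalar is better than a noisy gradient. The exact noisy and scalar exponents for $0<\kappa\le1$, and efficient policies attaining our bounds, remain open.

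## Appendix

### A. First-order feedback: upper bound

Suppose that two channels $w,w'$ are in outage at $p$ and have the same gradient there. Put $a=\phi'(d_p(w))$ and $a'=\phi'(d_p(w'))$. Then
$$\frac{aw_s}{1+w_sp_s}=\frac{a'w_s'}{1+w_s'p_s}\quad\text{for all }s.$$
If $a'>a$, then $w'\le w$ coordinatewise. Hence $d_p(w')\ge d_p(w)$, and concavity gives $a'\le a$, a contradiction. By symmetry $a=a'$, and so $w=w'$.

Set $\ell_t(x)=\lambda\psi(d_x(w(t)))$ if $w(t)\ne0$, and $\ell_t=0$ otherwise. The second case removes only a constant from the loss. On a $1/T$-net $\mathcal X$ of $\mathcal P$, let $O_t=\{x:\ell_t(x)>0\}$. The gradient differs from the all-ones vector exactly when $p(t)\in O_t$, and it then determines $\ell_t$.

Run exponential weights on $\mathcal X$, with sampling distribution $\pi_t$ and estimates
$$\hat L_t(x)=\|x\|_1+\ell_t(x)\frac{1\{p(t)\in O_t\}}{\pi_t(O_t)}.$$
The second term is zero if $O_t$ is empty. The estimates are nonnegative and unbiased. Since $\ell_t$ vanishes outside $O_t$, we have $\mathbb E\sum_x\pi_t(x)\hat L_t(x)^2\le C$. The standard bound with step size $\theta$ is $\theta^{-1}\log|\mathcal X|+C\theta T+O(1)$. Optimizing $\theta$ proves the claim. ∎

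### B. A Bayesian reduction

In Appendices B–D, rescale so that $P_{\max}=1$, and write $x\lesssim y$ for $x\le T^{o(1)}y$.

A *cell of level $j$* is an intersection, with nonempty interior, of $\mathcal P$ and a closed dyadic cube of side $2^{-j}$. We use levels $0,\dots,J$, where $h=2^{-J}\ge cT^{-1/4}$, and write $j(B)$ for the level of $B$. Every point lies in a chain of cells $\mathcal P=B_0\supset\dots\supset B_J$.

Fix a $T^{-3}$-net $\mathcal X$ with $\log|\mathcal X|=O(\log T)$. A *probe at $p$* rounds $p$ to the net, transmits at a possibly random point within $O(1/T)$ of the result, and quantizes the feedback to a finite alphabet. We specify the probes for each model below.

A *state* consists of a channel and, in the noisy model, the noise laws of one round. For a finitely supported law $\mu$ on states, let $f_\mu$ be the mean loss. Given a reference law $\bar\mu$, write $\bar f=f_{\bar\mu}$ and $\Delta=\bar f-\min\bar f$. Let $\mathrm{KL}_p$ be the divergence of the probe's output under $\mu$ from its output under $\bar\mu$.

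**Lemma 1.** *Suppose that for every $\bar\mu$ there are a distribution $\pi$ on $\mathcal P$ and an affine function $u$ with $u(\bar\mu)=\min\bar f$ such that*
$$\int\Delta\,d\pi\le a,\qquad u(\mu)-\min f_\mu\le a+b\int\mathrm{KL}_p\,d\pi\quad\text{for all }\mu.$$
*Then the minimax regret is at most $2aT+b\log|\mathcal X|+O(1)$.*

*Proof.* There are finitely many deterministic probing policies. By the minimax theorem, it suffices to treat a known, finitely supported prior on state sequences. Let $X^*$ be the best net point in hindsight.

In round $t$, let $\bar\mu$ be the posterior law of the current state, and let $\mu_x$ be this law conditioned further on $X^*=x$. Probe according to $\pi$. The posterior mean of $u(\mu_{X^*})$ is $\min\bar f$. The conditional expected regret of the round is therefore at most $2a+bI_t+O(1/T)$, where $I_t$ is the mutual information between $X^*$ and the probe with its output, given the history. By the chain rule, $\sum_t\mathbb EI_t\le\log|\mathcal X|$. ∎

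### C. Imperfect gradient feedback: upper bound

Replace $L(w,p)$ by $\mathbb EL(w,(1-1/T)p+Z/T)$, with $Z$ uniform on $\mathcal P$. This changes losses by $O(1/T)$ and preserves (1). The new gradient is $O(T)$-Lipschitz, because the perturbed points for $p$ and $p'$ have laws within $CT|p-p'|$ in total variation.

A probe applies this perturbation to the rounded point. It clips the observed coordinates to $[-T,T]$ and rounds them toward zero to multiples of $1/T$. The output has second moment at most $\tilde V$ and mean $\nabla f_\mu(p)+O(1/T)$. Put $e=\bar f-f_\mu$. By Cauchy–Schwarz, and because squared Hellinger distance is at most divergence,
$$|\nabla e(p)|^2\le C(\mathrm{KL}_p+T^{-2}).\tag{3}$$

Let $z_B$ minimize $\bar f$ on $B$, and put $\hat x=z_{\mathcal P}$. For a cell of level $j\ge1$, let $\pi_B$ put half its mass at $z_B$. Spread the other half uniformly on the segment from $z_B$ to the minimizer of the parent cell. By (1), $\Delta\le\Delta(z_B)+C4^{-j}$ on this segment.

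Let $\Gamma=\sum_B16^{-j(B)}\lesssim1+h^{4-S}$. Form $\pi$ by giving $\pi_B$ the weight
$$\frac{h^2\,16^{-j(B)}}{\Gamma\,(\Delta(z_B)+4^{-j(B)})}.$$
These weights sum to at most one, and the remaining mass goes to $\hat x$. Then $\int\Delta\,d\pi\le Ch^2$.

Let $x$ minimize $f_\mu$, take its chain $(B_j)$, and put $z=z_{B_J}$. We have
$$f_\mu(\hat x)-f_\mu(z)+\Delta(z)=e(z)-e(\hat x).$$
By (1) and the first-order optimality of $z$ on $B_J$,
$$f_\mu(z)-f_\mu(x)\le\langle\nabla e(z),x-z\rangle+Ch^2.$$
Add these relations and integrate $\nabla e$ along the segments of the chain. With $\mathcal I=\int\mathrm{KL}_p\,d\pi$, we obtain
$$\begin{aligned}f_\mu(\hat x)-f_\mu(x)+\Delta(z)&\le Ch^2+C\sum_{j=1}^J2^{-j}\|\nabla e\|_{L^2(\pi_{B_j})}\\&\le Ch^2+CJh^{-2}\sqrt{\Gamma\mathcal I(\Delta(z)+h^2)}.\end{aligned}$$
The second line uses (3), $\Delta(z_{B_j})\le\Delta(z)$ and $4^j\le h^{-2}$. Its last term is at most $\Delta(z)+h^2+CJ^2\Gamma\mathcal I/h^4$.

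Lemma 1, with $u(\mu)=f_\mu(\hat x)$, now gives
$$\mathcal R_{\rm noisy}(T)\lesssim h^2T+h^{-4}+h^{-S}.$$
Taking $h\asymp T^{-1/\max\{6,S+2\}}$ proves Theorem 2. ∎

### D. Zeroth-order feedback: upper bound

A probe transmits at the rounded point, recovers the positive part of the shortfall by inverting $\phi$, and rounds it down to a multiple of $T^{-3}$.

*Step 1: scales.* Let $\xi$ be smooth and nonincreasing, equal to one on $(-\infty,R_{\min}]$ and to zero on $[2R_{\min},\infty)$. Define
$$\psi_j(y)=\psi(y)\big(\xi(2^jy)-\xi(2^{j+1}y)\big)\quad(j<J),\qquad\psi_J(y)=\psi(y)\xi(2^Jy).$$
These functions sum to $\psi$ and are uniformly Lipschitz. They satisfy $0\le\psi_j\le C2^{-j}$, and $\psi_j$ vanishes outside $[0,2^{1-j}R_{\min}]$. For $j<J$, the $n$th derivative of $\psi_j$ is at most $C_n2^{jn}$ in absolute value. Put
$$e_j(p)=\lambda\big(\mathbb E_{\bar\mu}-\mathbb E_\mu\big)\psi_j(d_p(w)),$$
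so that $\bar f-f_\mu=\sum_je_j$.

For a cell of level $j$, let
$$m_B=\bar\mu\Big\{\min_{p\in B}|d_p(w)|\le2^{1-j}R_{\min}\Big\}.$$
Each channel belongs to this event for only $O(2^{j(S-1)})$ cells. Indeed, if $j\ge2$ and it belongs to one, then some $w_s\ge R_{\min}/2$. Hence $|\partial d_p/\partial p_s|\ge c$ on the unit cube, and each column of cells in direction $s$ contributes $O(1)$. It follows that
$$\Gamma:=1+\sum_B4^{-j(B)}m_B\lesssim1+h^{3-S}.$$

*Step 2: exploration within a cell.* Set $\epsilon=(2HS+1)h^2$, fix $r\ge\epsilon$, and let $\omega=r+\Delta$. We construct distributions $\pi_B$ on the cells, depending on $\bar\mu$ and $r$ but not on $\mu$, with two properties.

- (i) If $B$ has level $j<J$ and $|e_j(y)|\gtrsim\omega(y)$ for some $y\in B$, then $\pi_B\{|e_j|\gtrsim\omega\}\gtrsim1$.
- (ii) If $B$ has level $J$ and $\min_Bf_\mu\le\min\bar f-r$, then $\pi_B\{|\bar f-f_\mu|\gtrsim\omega\}\gtrsim1$.

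For (i), divide $B$ into cubes of side about $2^{-j}T^{-\eta}$ and use Taylor polynomials of degree $\lceil3/\eta\rceil$. Letting $\eta\to0$ slowly, we get a space of dimension $D=T^{o(1)}$ that approximates every possible $e_j$ on $B$ to within $T^{-2}$.

Every nonempty $E\subset B$ contains a set $Z$ of at most $D$ points such that $\sup_E|v|\le2D\max_Z|v|$ for all $v$ in this space. To find $Z$, take a basis of the space restricted to $E$, maximize its evaluation determinant to within a factor of two, and apply Cramer's rule. Choose such a set for each of the $O(\log T)$ layers $\{p\in B:2^lr\le\omega(p)<2^{l+1}r\}$. The uniform distribution on their union satisfies (i).

For (ii), we use the following result.

> **[3, Theorem 1].** Let $B\subset\mathbb R^S$ be a convex body of diameter at most one, let $F:B\to[0,\infty)$ be convex and 1-Lipschitz, and let $\varepsilon>0$. There is a probability measure on $B$ such that, for every convex 1-Lipschitz $G$ with $\min G<-\varepsilon$, the event
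> $$|F-G|>\frac{c\max\{\varepsilon,F\}}{S^{7.5}\log(1+S/\varepsilon)}$$
> has probability greater than $c/(S^3\log(1+S/\varepsilon))$. Here $c$ is universal.

Fix $z\in B$ and add $H|p-z|^2-\min\bar f$ to both $\bar f$ and $f_\mu$. Both become convex. The first is at least $\Delta$, and the second takes a value below $-r/2$. After rescaling by a constant, the quoted theorem gives (ii).

*Step 3: a cell that detects an improvement.* Suppose that $f_\mu(x)\le\min\bar f-r$, and let $(B_j)$ be a chain containing $x$. We claim that some $j$ satisfies
$$2^{-j}m_{B_j}\gtrsim r,\qquad\pi_{B_j}\{|e_j|\gtrsim\omega\}\gtrsim1.\tag{4}$$

Since $\sum_je_j(x)\ge\omega(x)$, some $j$ has $e_j(x)\ge\omega(x)/(J+1)$. Nonnegativity of $\psi_j$ gives $e_j(x)\le C2^{-j}m_{B_j}$, which is the first condition. If $j<J$, the second follows from (i).

If $j=J$, the first condition holds along the whole chain, because $m_B$ can only grow when we pass to a parent. At each point $y$ of the set in (ii), some $i$ has $|e_i(y)|\gtrsim\omega(y)$. If this ever happens with $i<J$, apply (i) to $B_i$. Otherwise $B_J$ satisfies (4).

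*Step 4: information.* Let $B=B_j$ satisfy (4), and let $N=T^{o(1)}$ bound the factors hidden there. Take $p$ in the set in (4), and let $Y$ be $\lambda\psi_j$ applied to the probe's output. The rounding errors are negligible, so
$$0\le Y\le C2^{-j},\qquad\mathbb E_{\bar\mu}Y^2\le C4^{-j}m_B,\qquad|\mathbb E_\mu Y-\mathbb E_{\bar\mu}Y|\ge\frac{\omega(p)}{2N}.$$
Whenever $|\theta Y|\le1$, the variational formula for divergence gives
$$\mathrm{KL}_p\ge\theta(\mathbb E_\mu Y-\mathbb E_{\bar\mu}Y)-\theta^2\mathbb E_{\bar\mu}Y^2.$$
The first condition in (4) permits $\theta=\pm cr/(N4^{-j}m_B)$. For small $c$, this yields
$$\mathrm{KL}_p\gtrsim\frac{r\,\omega(p)}{4^{-j}m_B}.$$
The measure $\pi^r=(\Gamma\omega)^{-1}\sum_B4^{-j(B)}m_B\pi_B$ therefore satisfies
$$\int\omega\,d\pi^r\le1,\qquad\int\mathrm{KL}_p\,d\pi^r\gtrsim r/\Gamma.$$

*Step 5: conclusion.* Sum $(\epsilon/2)\pi^r$ over $r=\epsilon,2\epsilon,4\epsilon,\dots$, up to the largest possible loss. The total mass is at most one. Put the remainder at a minimizer of $\bar f$ to obtain $\pi$.

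Then $\int\Delta\,d\pi\lesssim\epsilon$. If $\min\bar f-\min f_\mu\in[r,2r)$, Step 4 bounds this difference by $T^{o(1)}(\Gamma/\epsilon)\int\mathrm{KL}_p\,d\pi$. Lemma 1, with $u\equiv\min\bar f$, gives
$$\mathcal R_{\rm scal}(T)\lesssim h^2T+h^{-2}+h^{1-S}.$$
Taking $h\asymp T^{-1/\max\{4,S+1\}}$ proves Theorem 4. ∎

### E. Channel laws with a prescribed mean loss

All lower bounds draw the channels i.i.d. from a law $\mu$. The expected regret is then at least $\mathbb E\sum_t(f_\mu(p(t))-\min f_\mu)$, and some fixed sequence does at least as badly as the average.

For noisy gradients, the feedback is $\pm SM\mathbf e_s$ with probability $(1\pm\partial_sL/M)/(2S)$. It is unbiased and admissible by (2). Its law depends affinely on the gradient, and each outcome has probability at least $1/(4S)$. Consequently, for two channel laws,
$$\text{one-round divergence}\le C\,|\text{difference of mean gradients}|^2.\tag{5}$$

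Fix $k\le S$ with $k\kappa>1$, and form $m=\lfloor S/k\rfloor$ blocks of $k$ subcarriers. From now on, $w\in\mathbb R_+^m$ assigns gain $w_j$ to every subcarrier in block $j$, and zero to unused subcarriers. We identify $q\in\mathbb R_+^m$ with an allocation in the same way. The device may still choose any $p\in\mathcal P$.

Measure power in units of $\lambda\beta/k$, rescale the gains inversely, and divide losses by $\lambda$. The loss of $q$ becomes
$$\beta\sum_jq_j+\psi(d_q(w)),\qquad d_q(w)=R_{\min}-k\sum_j\log(1+w_jq_j).$$
The constant $\beta$ will be small enough that $[0,1]^S$ is feasible. Put $w^\circ=e^{R_{\min}/k}-1$. All gains below are at most $2w^\circ$ in the new units, which determines $W_0$.

Let $\ell(t)=\psi(R_{\min}-k\log(1+w^\circ t))$. The channel $(w^\circ/\tau)\mathbf e_j$ has penalty $\ell(q_j/\tau)$, so a measure in $\tau$ defines a measure on channels of block $j$. The function $\ell$ vanishes on $[1,\infty)$ and is smooth on $[0,1]$, with $\ell'\le-c$ there. Moreover,
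$$\ell''(1^-)=k\phi'(0)(1-k\kappa)\Big(\frac{w^\circ}{1+w^\circ}\Big)^2<0.$$
Choose $I=[\tau_0,1]$, with $1/2<\tau_0<1$, on which $\ell''<0$.

**Lemma 2.** *For sufficiently small $\beta$, the following holds for every $\chi$ of sufficiently small $C^2(I)$ norm. There is a nonnegative measure $\sigma$ on $I$, of mass at most $1/(4m)$, such that*
$$t\mapsto\beta t+\int\ell(t/\tau)\,d\sigma(\tau)$$
*equals $\chi$ plus a constant on $I$, has slope at most $-\beta$ to the left of $I$, and has slope $\beta$ to the right. The map $\chi\mapsto\sigma$ is Lipschitz into total variation.*

*Proof.* First seek a signed measure $\sigma_\chi=a\delta_1+s(\tau)d\tau$ with $\int\ell(t/\tau)d\sigma_\chi=\chi(t)-\chi(1)$ on $I$. Differentiating twice shows that this is equivalent to $a=\chi'(1)/\ell'(1^-)$ and
$$\frac{|\ell'(1^-)|}{t}s(t)=\chi''(t)+a|\ell''(t)|+\int_t^1|\ell''(t/\tau)|\frac{s(\tau)}{\tau^2}\,d\tau.$$
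This Volterra equation has a continuous positive kernel. Its Neumann series defines a bounded linear map $\chi\mapsto(a,s)\in\mathbb R\times C(I)$. For $\chi(t)=-t$, both $a$ and $s$ are strictly positive.

Hence $\beta\sigma_{-t}+\sigma_\chi\ge0$ when $\|\chi\|_{C^2}\le c\beta$. Add an atom of mass $2\beta/\min_{[0,1]}|\ell'|$ at $\tau_0$. It supplies the required slope on the left and changes nothing elsewhere. The total mass is $O(\beta)$. ∎

*Lower bound in Theorem 1.* Use Lemma 2 with $\chi=0$ on the first block, and put the remaining probability at $w=0$. Averaging power within a block cannot increase the loss. Thus $\tau_0\mathbf e_1$ and $\mathbf e_1$ both minimize the mean loss.

Their loss difference has mean zero and is nonzero at $w=0$, so it has positive variance. By the central limit theorem, the better of the two in hindsight has expected total loss at most $T\min f_\mu-c\sqrt T$. Every causal policy has expected total loss at least $T\min f_\mu$. ∎

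*The $T^{2/3}$ bound in Theorem 3.* Take $k=1$ and again use only the first block. Let $\chi_0\ge0$ be small in $C^2$ and vanish exactly at two interior points of $I$. Let $\chi_1$ be smooth and equal to $\mp1$ on disjoint small neighborhoods $A_\pm$ of these points. Apply Lemma 2 to $\chi_0\pm\epsilon\chi_1$, with $\epsilon=T^{-1/3}$, to obtain laws $\mu_\pm$.

The mean gradients agree when $p_1\in A_+\cup A_-$. Elsewhere they differ by $O(\epsilon)$, and each round costs at least $c$. By (5), the divergence between the two histories is at most $C\epsilon^2$ times the regret under $\mu_+$.

Suppose that this regret is at most $c'T^{2/3}$, with $c'$ small. Then the histories are within $1/4$ in total variation. Also, under $\mu_+$, the device spends at least $3T/4$ rounds in $A_+$ in expectation. Under $\mu_-$ it therefore spends at least $T/2$ rounds there, at a cost of at least $2\epsilon$ each. ∎

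For the remaining bounds, let $m\ge2$ and $U=(0,w^\circ)^m$. We need a channel law with a density on part of $U$ whose mean loss is nevertheless almost flat. Lemma 2 cancels separable terms, and the next lemma cancels the others. Call a partial derivative *mixed* if it involves at least two different coordinates.

**Lemma 3.** *For $b\in C_c^\infty(U)$, put $F_b(q)=\int\psi(d_q(w))b(w)\,dw$. For every $n\ge2$, the mixed derivatives of $F_b$ at $\mathbf1$ of order at most $n$ can be given arbitrary values with $b\ge0$.*

*Proof.* The substitution $z_j=w_jq_j$ shows that $F_b$ is smooth for $q>0$. The attainable vectors of derivatives form a convex cone. If this cone is not the whole space, there is a nonzero linear combination $\Lambda$ of mixed derivatives with $\Lambda F_b(\mathbf1)\ge0$ for all $b\ge0$.

Let $l\ge2$ be the order of $\Lambda$, and let $P\ne0$ be the homogeneous polynomial formed by its terms of order $l$. By the chain rule, justified by mollifying $\psi$, the distribution
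$$\sum_{i\le l}A_i(w)\psi^{(i)}(y),\qquad y=d_{\mathbf1}(w),$$
is nonnegative on $U$. Here the $A_i$ are smooth and $A_l=P(\nabla_qd_q(w)|_{q=\mathbf1})$. Using $y$ as a coordinate, the most singular term is $\phi'(0)A_l|_{y=0}\,\delta^{(l-2)}(y)$.

A nonnegative distribution is a measure. If $l\ge3$, this forces $A_l=0$ on $\{y=0\}$.

If $l=2$, the mixed derivatives of $d_q$ vanish, so the distribution is
$$A_2\big(\phi'(0)\delta(y)+\phi''(y)1\{y>0\}\big).$$
Thus $A_2\ge0$ on $\{y=0\}$. Since $\phi''(0)<0$, also $A_2\le0$ for small positive $y$. Again $A_l=0$ on $\{y=0\}$.

Finally, $\nabla_qd_q|_{q=\mathbf1}=-ka$, where $a_j=w_j/(1+w_j)$. In these variables, the surface $\{y=0\}$ is $\prod_j(1-a_j)=e^{-R_{\min}/k}$. It meets every ray of the open positive orthant. Homogeneity gives $P=0$, a contradiction. ∎

### F. Hiding a well

Fix $\eta\in(0,1/10)$ and an even integer $n$ with $n\eta\ge m+3$. Constants may now depend on $\eta$, but not on the small parameter $h$.

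*The reference law.* Choose $\zeta\in C_c^\infty(U)$ with $0\le\zeta\le1$, equal to one at some zero of $d_{\mathbf1}$. Choose $\bar w\in U$ so small that it is in outage throughout $\mathcal P$. By Lemma 3, there is $b\ge0$ such that, for
$$\vartheta=\delta_{\bar w}+(\zeta^2+b)\,dw,\qquad F(q)=\int\psi(d_q)\,d\vartheta,$$
all mixed derivatives of $F$ at $\mathbf1$ of order at most $n$ vanish. Hence, for some polynomials $F_j$,
$$\Big|F(q)-\sum_jF_j(q_j)\Big|\le C_0\sum_j(q_j-1)^n\quad\text{on }I^m.$$

For a small constant $\alpha>0$, take $\alpha\vartheta$. On each block $j$, add the measure from Lemma 2 for $\chi_j(t)=\alpha(C_0(t-1)^n-F_j(t))$. We use two versions of this construction.

- *Unmasked:* add nothing further, and set $\Sigma=I^m$.
- *Masked:* add mass $1/8$ at $w^\circ\mathbf e_m$. Also add the *mask*, which is mass $\alpha$ spread uniformly on $\{t\mathbf e_m:|t-w^\circ|\le h^{1-2\eta}\}$. Set $\Sigma=I^{m-1}\times\{1\}$.

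In both cases, put the remaining probability, at least $1/2$, at $w=0$. Call the resulting law $\mu_0$, its mean loss $f_0$, and put $\Delta=f_0-\min f_0$.

For $p\in\mathcal P$, let $\bar p$ be its vector of block averages, and let $q(p)$ be the projection of $\bar p$ onto $\Sigma$. We claim that
$$\Delta(q)\le C|q-\mathbf1|^n\quad(q\in\Sigma),\qquad\|d_p-d_{q(p)}\|_{C^{n+2}([0,2w^\circ]^m)}\le C\Delta(p).\tag{6}$$

Let $v$ be the sum of squared deviations of the powers from their block averages. Passing from $p$ to $\bar p$ increases no channel's loss. It decreases $f_0$ by at least $cv$, because of the atom at $\bar w$. It changes $d_p$ by $O(v)$ in $C^{n+2}$, because the first-order terms cancel.

Projecting $\bar p$ onto $\Sigma$ then decreases $f_0$ by at least $c|\bar p-q(p)|$. This follows from the slopes in Lemma 2 and, in the masked version, from the term $\ell(q_m)/8$. All other contributions have Lipschitz constant $O(\alpha)$.

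Finally, on $\Sigma$ the construction gives $0\le f_0(q)-f_0(\mathbf1)\le C|q-\mathbf1|^n$. This proves (6).

*The alternatives.* Put $\delta=h^{1-\eta}$ and $D=\dim\Sigma$. Let $q^1,\dots,q^K$ be a grid of spacing $\delta$ in $\Sigma\cap\{|q-\mathbf1|_\infty\le h^\eta\}$. Then
$$K\asymp h^{-(1-2\eta)D},\qquad Kh^{n\eta}\le Ch^3.$$
Choose $G\in C_c^\infty(-1,1)$ with $G^{(n-2)}(0)<0$, scaled so that $g=G^{(n)}$ satisfies $|g|\le\alpha/2$. Define
$$\nu_i=\zeta^2g(d_{q^i}/h)\,dw,\qquad\mu_i=\mu_0+\nu_i-\nu_i(U)\delta_0.$$

The total variation of $\nu_i$ is $O(h)$. For smooth $A$ supported in $\operatorname{supp}\zeta$, integrating by parts $n$ times in $w_1$ gives
$$\Big|\int A\,g(d_{q^i}/h)\,dw\Big|\le C\|A\|_{C^n}h^n.\tag{7}$$
In particular, $\nu_i(U)=O(h^n)$, and $\mu_i$ is a probability law with $\mu_i\ge\mu_0/2$.

Let $f_i$ be its mean loss, and let $J_i$ be the density of $d_{q^i}$ under $\zeta^2dw$. These densities are uniformly smooth, and $J_i(0)\ge c$. Since $\int_0^\infty yg(y)\,dy=G^{(n-2)}(0)$,
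$$f_i(q^i)-f_0(q^i)=h^2\phi'(0)J_i(0)G^{(n-2)}(0)+O(h^3).$$
Together with (6), this gives a constant $c_1>0$ such that
$$\min f_i\le\min f_0-2c_1h^2.\tag{8}$$

The next lemma shows when the perturbation cancels out of an observation.

**Lemma 4.** *Put $u=d_p$, $v=d_{q^i}$ and $X=(\partial_lu)\partial_j-(\partial_ju)\partial_l$, with derivatives in $w$. Suppose that $r\ge\delta$, $\|u-v\|_{C^{n+1}}\le Cr$, and $|Xv|\ge cr$ on $\operatorname{supp}\zeta$. Then*
$$\Big|\int\Theta(u)\,A\,\tilde g(v/h)\,dw\Big|\le C\|\Theta\|_\infty\|A\|_{C^n}h^{n\eta}\tag{9}$$
*for $\tilde g\in\{g,g'\}$, bounded Borel $\Theta$, and smooth $A$ supported in $\operatorname{supp}\zeta$.*

*Proof.* It suffices to treat smooth $\Theta$, since such functions determine the total variation of the image measure under $u$. The field $X$ is divergence-free and annihilates $\Theta(u)$. Also, $Xv=X(v-u)$ has $C^n$ norm $O(r)$, so $1/Xv$ has $C^n$ norm $O(1/r)$. Use
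$$G^{(s)}(v/h)=\frac h{Xv}\,X\big[G^{(s-1)}(v/h)\big]$$
to integrate by parts $n$ times. Each step gains a factor $O(h/r)=O(h^\eta)$. ∎

Let $E_i(p)$ be the difference between the mean gradients under $\mu_i$ and $\mu_0$. We always have
$$|f_i(p)-f_0(p)|+|E_i(p)|\le Ch.\tag{10}$$
After extending $\phi$ smoothly, the penalty and its gradient are each $1\{d_p>0\}$ times a uniformly smooth function of $w$. Whenever (9) holds for $\Theta(y)=1\{y>0\}$ and $\tilde g=g$, we therefore have
$$|f_i(p)-f_0(p)|+|E_i(p)|\le Ch^{n\eta}.\tag{11}$$

Write $\mathrm{KL}_i(p)$ for the divergence of the feedback at $p$ under $\mu_0$ from that under $\mu_i$.

**Lemma 5.** *Suppose that, for each $\eta$, all small $h$ and all $p\in\mathcal P$:*

- *(a) $f_i(p)\le\min f_0-c_1h^2$ for at most $2^m$ indices $i$;*
- *(b) $\sum_i\mathrm{KL}_i(p)\le C(h^{2-3\eta}+\Delta(p))$.*

*Then the minimax regret is at least $T^{D/(D+2)-o(1)}$.*

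*Proof.* For a small constant $c_2$, choose
$$h\asymp T^{-1/((1-2\eta)D+2-3\eta)}\quad\text{with}\quad Th^{2-3\eta}\le c_2K.$$
If a policy has $\mathbb E_0\sum_t\Delta(p(t))\ge c_2K$, its regret under $\mu_0$ is at least $h^2T$.

Otherwise, (b) and the chain rule bound the average over $i$ of the divergences between histories by $2Cc_2$. For small $c_2$, Pinsker's inequality makes the average total variation at most $1/4$. Let $N_i$ count the rounds that satisfy the inequality in (a). Then
$$\frac1K\sum_i\mathbb E_iN_i\le\frac{2^mT}K+\frac T4\le\frac T2.$$
By (8), some $\mu_i$ gives regret at least $c_1h^2T/2$. Since $\eta$ is arbitrarily small, the claim follows. ∎

### G. Imperfect gradient feedback: lower bound

Take $k=1$, $m=S\ge2$ and the unmasked law. We show that (11) holds whenever $r=|p-q^i|_\infty\ge\delta$. Put $u=d_p$ and $v=d_{q^i}$.

Suppose first that $p-q^i$ has no two coordinates of strictly opposite signs. Then $u-v$ has constant sign and magnitude at least $cr\gg h$ on $\operatorname{supp}\zeta$. Hence $1\{u>0\}$ is constant on the support of the perturbation, and (7) applies.

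Otherwise, choose $j$ with $|p_j-q_j^i|=r$, and choose $l$ where the difference has the opposite sign. We have
$$Xv=(\partial_jv)(\partial_lv)\Big(\frac{\partial_lu}{\partial_lv}-\frac{\partial_ju}{\partial_jv}\Big).$$
Since $\partial_ju=-p_j/(1+w_jp_j)$, the two ratios lie on opposite sides of one. The second is at distance at least $cr$ from one. Thus Lemma 4 applies.

At most $2^S$ grid points have $r<\delta$, so (a) holds. By (5), (10) and (11), $\sum_i\mathrm{KL}_i(p)\le Ch^2$, so (b) holds. Lemma 5 gives the exponent $S/(S+2)$. With the $T^{2/3}$ bound of Appendix E, this proves Theorem 3. ∎

### H. Zeroth-order feedback: lower bound

Use the masked law, so that $D=m-1$. For a large constant $C_1$, call $i$ *far from $p$* if
$$r:=|q^i-q(p)|_\infty\ge\max\{\delta,C_1\Delta(p)\},$$
and *near* otherwise.

*Step 1: far indices.* Let $j<m$ attain $r$, and take $l=m$ in Lemma 4. Both $q^i$ and $q(p)$ have last coordinate one. By (6),
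$$Xd_{q^i}=(\partial_md_p)\,\partial_j(d_{q^i}-d_{q(p)})+O(\Delta(p)).$$
For large $C_1$, this has magnitude at least $cr$. Hence (9) and (11) hold for all far indices.

If $i$ satisfies the inequality in (a), it must therefore be near. Moreover, (10) gives $\Delta(p)\le Ch$, so $|q^i-q(p)|_\infty<\delta$. This proves (a).

*Step 2: almost orthogonality.* For a unit vector $(a_i)\in\mathbb R^K$, set
$$V=\zeta\sum_ia_i\,g(d_{q^i}/h).$$
For every coordinate $j$,
$$\|V\|_2^2\le Ch,\qquad\|\partial_jV\|_2^2\le C/h.\tag{12}$$
To see this, expand the squares. The diagonal terms obey these bounds because they are supported on sets of volume $O(h)$. Each $i\ne i'$ is far from $q^{i'}$, so (9) bounds the off-diagonal sums by $CKh^{n\eta}$ and $CKh^{n\eta-2}$, respectively.

Writing $w_{-j}$ for the other coordinates, the fundamental theorem of calculus now gives
$$\int\sup_{w_j}V^2\,dw_{-j}\le2\|V\|_2\|\partial_jV\|_2\le C.\tag{13}$$

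*Step 3: information in the exact rate.* Reveal $d_p(w)$ to the device. This can only increase the divergence. Let $P$ be the largest power that $p$ assigns within the blocks. If $P=0$, the observation is constant. Otherwise, some $j$ has $|\partial_jd_p|\ge cP$ on $U$, and $d_p(U)$ has length at most $CP$.

Let $\rho_i$ and $\rho_\zeta$ be the densities of the images of $\nu_i$ and $\zeta^2dw$ under $d_p$. Let $\rho_0$ be the density of the absolutely continuous part of the image of $\mu_0$. Then $\rho_0\ge\alpha\rho_\zeta\ge2|\rho_i|$. Bounding divergence by $\chi^2$-divergence and using $\mu_i\ge\mu_0/2$, we get
$$\mathrm{KL}_i(p)\le2\int\frac{\rho_i^2}{\rho_0}\,dy+Ch^{2n}.$$
The last term accounts for the atom at $w=0$, and its sum over $i$ is $O(h^3)$. For far indices, the integral is at most $\int|\rho_i|\le Ch^{n\eta}$, by (9). Their total contribution is also $O(h^3)$.

Parametrize the level set $\{d_p=y\}$ by $w_{-j}$. Then
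$$\sum_ia_i\rho_i(y)=\int_{\{d_p=y\}}\frac{\zeta V}{|\partial_jd_p|}\,dw_{-j}.$$
Apply Cauchy–Schwarz and (13), and maximize over $(a_i)$. This yields
$$\sum_i\rho_i(y)^2\le C\rho_\zeta(y)/P.\tag{14}$$
Dividing by $\rho_0$ and integrating gives $\sum_i\mathrm{KL}_i(p)\le C$. This proves (b) when $\Delta(p)$ exceeds a small fixed constant.

Below that constant, (6) gives $P\ge c$, and hence $\rho_\zeta\le C$. It also shows that every near $\rho_i$ is supported in
$$|y|\le C(\delta+\Delta(p)).$$
By (14), the near indices contribute at most $C(\delta+\Delta(p))$. This proves (b) when $\Delta(p)\ge\delta$.

Finally, suppose that $\Delta(p)<\delta$. By (6), the map $t\mapsto d_p(t\mathbf e_m)$ is within $C\delta$, in $C^1$, of $R_{\min}-k\log(1+t)$. The mask has width of order $h^{1-2\eta}\gg\delta$, so it gives $\rho_0\ge c/h^{1-2\eta}$ on the whole interval above. The near indices therefore contribute at most
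$$C\delta h^{1-2\eta}=Ch^{2-3\eta}.$$
This proves (b) for scalar feedback.

*Step 4: noisy gradients.* The gradient is bounded, so $|\sum_ia_iE_i(p)|\le C\|V\|_2$. By (12), $\sum_i|E_i(p)|^2\le Ch$. With (5), this proves (b) when $\Delta(p)\ge h$. When $\Delta(p)<h$, at most $2^m$ indices are near, and (10)–(11) give $\sum_i|E_i(p)|^2\le Ch^2$.

Lemma 5 now gives the exponent $(m-1)/(m+1)$ in both models, proving Theorem 5. ∎
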